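\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\diag}{diag}

\title{Element-wise AEGD on Overparameterized Models:\\ Step Sizes That Grow with the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive gradient descent with energy (AEGD) is energy stable for every step size, but its known a priori convergence guarantees need effective steps of at most the order allowed for gradient descent. We show that overparameterization lifts this restriction for the unmodified element-wise method. For a linear model with $m$ data points, $n\ge m+2$ normalized features in general position, and any smooth loss bounded from below, the gradient tends to zero for all step sizes up to order $n/m$. For fixed $m$, bounded nondegenerate random features and a smooth strongly convex loss, the order $n$ is sharp. On the corresponding least squares problems, gradient descent and global AEGD fail beyond a step size independent of $n$. For nonlinear least squares with an evenly spread, slowly varying and nondegenerate Jacobian, we prove that stochastic AEGD with any prescribed step size reaches zero loss with high probability once $n$ is large. This covers two classes of wide two-layer networks with fixed output weights. Finally, on the quadratic test problem where Liu and Tian observed a threshold near $26.51$, we prove convergence for all step sizes up to $25$ and failure for all step sizes from $27$ on.
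\end{abstract}

\section{Introduction}
Fitting a model to $m$ data points leads to a problem
\begin{equation}\label{main}
\min_{\theta\in\R^n}f(\theta),
\end{equation}
in which the number $n$ of parameters is often much larger than $m$. Gradient descent (GD), $\theta_{k+1}=\theta_k-\eta\nabla f(\theta_k)$, is cheap, but on $L$-smooth objectives it is reliable only for $\eta<2/L$. The implicit update has no such stability restriction, at the price of an inner solve. Liu and Tian \cite{LT20} asked for an explicit method that tolerates arbitrary step sizes, and proposed AEGD. It multiplies the gradient of $\sqrt{f+c}$ by an auxiliary energy, which decreases for every $\eta>0$. The global version has one energy. The element-wise version, which they use in their experiments, has one per coordinate.

Energy stability does not imply convergence. If the energy runs out, the iterates stop wherever they happen to be. The rates in \cite{LT20} therefore depend on the energy, and the lower bound given there for the element-wise energies requires
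\begin{equation}\label{old}
\eta L<\frac{4\rho^2}{n},\qquad \rho:=\sqrt{\frac{\inf f+c}{f(\theta_0)+c}}\le1 .
\end{equation}
The experiments in \cite{LT20} tell a different story. On a quadratic with $n=100$, the element-wise method converges up to $\eta L\approx53$, and it is reported to do better than the global method in most cases. Liu and Tian conjecture a critical step size and leave its identification open. This raises the following question.

{\sl Does AEGD itself converge, on a natural class of problems, with step sizes arbitrarily far beyond $2/L$, and what determines how far?}

We show that element-wise AEGD does so on overparameterized models, and that the admissible step size can grow like $n$, where \eqref{old} shrinks like $1/n$. Earlier analyses try to keep every coordinate's energy positive. We allow most of the energies to vanish, and prove instead that the curvature carried by the remaining coordinates cannot become small. Hence many coordinates keep moving, and in an overparameterized model they suffice to fit the data.

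\subsection{Main Contributions}
To our knowledge, these are the first a priori convergence results for AEGD, with its standard initial energy, in which $\eta L$ is unbounded.
\begin{itemize}
\item For smooth, possibly non-convex $f$, we bound the true objective by the energy-weighted curvature (Theorem \ref{thm:barrier}). The step size condition involves only the diagonal of an upper bound on the Hessian.
\item For $f(\theta)=\phi(X\theta)$, with $\phi$ $L$-smooth and bounded below and the columns of $X$ in general position, we prove convergence under a condition on sparse eigenvalues of $X^\top X$ (Theorem \ref{thm:conv}). For Gaussian $X$ it allows $\eta L$ of order $\rho n/(m\log(n/m))$.
\item For fixed $m$, bounded nondegenerate random features and smooth strongly convex $\phi$, the transition from convergence to failure occurs at $\eta$ of order $n$. For GD and global AEGD on least squares, failure begins at a bounded step size (Theorem \ref{thm:sharp}).
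\item For nonlinear least squares under the Jacobian conditions of Section \ref{sec:stoch}, stochastic AEGD with any fixed step size and batch size reaches zero loss with high probability when $n$ is large (Theorem \ref{thm:stoch}). The required $n$ in our proof is exponential in $\eta$.
\item We explain the observed value $26.51$ by locating the transition for that problem between $25$ and $27$ (Proposition \ref{prop:test}).
\end{itemize}

\subsection{Further Related Work}
AEGD comes from the energy quadratization and scalar auxiliary variable methods for gradient flows \cite{Y16,SXY18}; see also \cite{LSZ23}. For global AEGD, the best condition we know is $\eta L<4\rho^2$ \cite[Lemma 2.2]{LNTY23}. Feng and Liu \cite{FL25} allow any $\eta$ by fixing the initial energy and taking $c$ large, but their condition keeps the effective step size below $4/L$. For the stochastic element-wise method, the energy lower bound in \cite[Theorem 4.7]{LT22} needs $\eta=O(1/n)$ and deteriorates with the number of iterations. That paper asks for sharper estimates.

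Other adaptive rules are known to be robust to the step size. Examples are AdaGrad-Norm \cite{WWB20}, AdaLoss on wide two-layer networks \cite{WDW19}, and the non-negative Gauss--Newton step size \cite{OX24}. Their steps cannot decay geometrically along a bounded trajectory, which is the difficulty with AEGD. GD itself tolerates large steps for the logistic loss on separable data, where the curvature vanishes at infinity \cite{CWMLB24}. Our results include the squared loss.

Several tools are borrowed. Smoothness restricted to a few coordinates governs step sizes in parallel coordinate descent \cite{RT16}. In Section \ref{sec:stoch} we follow an approximate projection of the iterate onto the set of minimizers, an idea used at the edge of stability \cite{CKLKT21} in \cite{ALP22}, and we use an exponential drift argument in the manner of Hajek \cite{H82}.

\subsection{Organization}
Section \ref{sec:alg} recalls the method. Section \ref{sec:theory} treats the deterministic case and Section \ref{sec:stoch} the stochastic case. Section \ref{sec:test} analyzes the test problem, and Section \ref{sec:concl} concludes. The longer proofs are in Appendix \ref{app}.

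\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and spectral norms. A function is $L$-smooth if its gradient is $L$-Lipschitz. The matrix $X_S$ consists of the columns of $X$ indexed by $S$. Inequalities between vectors hold entrywise.

\section{AEGD and Its Total Energy}\label{sec:alg}
Let $f$ be differentiable with $\inf f+c>0$. Put $g=\sqrt{f+c}$, $g_k=g(\theta_k)$ and $g_*=\inf g$, so that $\rho=g_*/g_0$. Element-wise AEGD \cite{LT20} starts from $r_{0,i}=g_0$ and iterates
\begin{equation}\label{aegd}
v_k=\nabla g(\theta_k),\qquad r_{k+1,i}=\frac{r_{k,i}}{1+2\eta v_{k,i}^2},\qquad \theta_{k+1}=\theta_k-2\eta D_{k+1}v_k,
\end{equation}
where $D_k=\diag(r_k)$. Global AEGD uses a scalar $r_k$, with $\|v_k\|^2$ in place of $v_{k,i}^2$.

Define the total energy $R_k=\sum_ir_{k,i}$, its decrement $\delta_k=R_k-R_{k+1}$, and the step $\Delta_k=\theta_{k+1}-\theta_k$. Then $R_0=ng_0$, and \eqref{aegd} gives
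\begin{equation}\label{id}
\delta_k=2\eta\,v_k^\top D_{k+1}v_k=-v_k\cdot\Delta_k=\frac1{2\eta}\Delta_k^\top D_{k+1}^{-1}\Delta_k .
\end{equation}
We describe smoothness by a matrix $H\succeq0$ such that
\begin{equation}\label{smooth}
f(\theta+\Delta)\le f(\theta)+\nabla f(\theta)\cdot\Delta+\tfrac12\Delta^\top H\Delta\qquad\text{for all }\theta,\Delta .
\end{equation}
For $r\ge0$, the energy-weighted curvature is
\[
\lambda(r):=\lambda_{\max}\big(H^{1/2}\diag(r)H^{1/2}\big).
\]
It is nondecreasing in $r$. With $H_{\max}=\max_iH_{ii}$ and $0<r'\le r$, we have
\begin{equation}\label{lam}
\Delta^\top H\Delta\le\lambda(r)\sum_i\frac{\Delta_i^2}{r_i},\qquad
\lambda(r)\le\lambda(r')+H_{\max}\sum_i(r_i-r_i').
\end{equation}
The second inequality follows by bounding the largest eigenvalue of $H^{1/2}\diag(r-r')H^{1/2}$ by its trace. Note that $H_{\max}$ can be as small as $\|H\|/n$.

\section{Theoretical Results}\label{sec:theory}
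\subsection{The energy controls the objective}
\begin{theorem}[A priori bound]\label{thm:barrier}
Assume \eqref{smooth} and $\eta H_{\max}\le\frac12$. Then the iterates of \eqref{aegd} satisfy
\begin{equation}\label{barrier}
\sqrt{f(\theta_k)+c}\ \le\ \max\Big\{\eta\lambda(r_k),\ g_0-\tfrac12(R_0-R_k)\Big\}\qquad\text{for all }k\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
Let $B_k\ge0$ be the right side of \eqref{barrier}. Clearly $g_0\le B_0$. Suppose $g_k\le B_k$, and write $B=B_{k+1}$ and $\delta=\delta_k$. The second inequality in \eqref{lam} and the step size condition give $B_k\le B+\delta/2$. Thus $g_k\in[0,B+\delta/2]$.

Since $\nabla f(\theta_k)=2g_kv_k$ and $\eta\lambda(r_{k+1})\le B$, it follows from \eqref{id}--\eqref{lam} that
\[
0<f(\theta_k+t\Delta_k)+c\le g_k^2-2tg_k\delta+t^2B\delta\qquad\text{for every }t\in\R .
\]
The last expression is positive for all $t$, so $g_k^2\delta^2\le g_k^2B\delta$. Hence $\delta\le B$. Taking $t=1$ gives $g_{k+1}^2\le Q(g_k)$, where $Q(x)=x^2-2x\delta+B\delta$. The function $Q$ is convex, and
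\[
Q(0)=B\delta\le B^2,\qquad Q(B+\delta/2)=B^2-\tfrac34\delta^2\le B^2 .
\]
Therefore $g_{k+1}\le B$.
\end{proof}

\begin{remark}\label{rem:eos}
Once $2g_0$ of the total energy $ng_0$ has been spent, \eqref{barrier} says that $\lambda(\eta r_k/g_k)\ge1$. Applying \eqref{smooth} along one coordinate shows that $2v_{k,i}^2\le H_{ii}$, so $r_{k+1}\ge\frac23r_k$. From then on, the effective step sizes $\eta r_{k+1}/g_k$ have weighted curvature at least $2/3$, while the stability limit for a quadratic with Hessian $H$ is $2$. In this sense AEGD does not overreact to a large initial step.
\end{remark}

\subsection{Convergence for overparameterized models}
Consider
\begin{equation}\label{model}
f(\theta)=\phi(X\theta),\qquad X\in\R^{m\times n},
\end{equation}
where $\phi:\R^m\to\R$ is $L$-smooth and bounded from below. Convexity is not assumed. Set
\[
\alpha_s=\min_{|S|=s}\lambda_{\min}(X_SX_S^\top),\qquad \beta_s=\max_{|S|=s}\lambda_{\max}(X_SX_S^\top).
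\]
If the columns are in general position, meaning that any $m$ of them are linearly independent, then $\alpha_s>0$ for all $s\ge m$.

\begin{theorem}[Convergence and rates]\label{thm:conv}
Let $m\le s\le n-2$ and $\alpha_s>0$, and assume
\begin{equation}\label{step}
\eta L\beta_s\le\rho/2 .
\end{equation}
Put $\bar g=g_0\max\{1,\eta L\|X\|^2\}$. Then AEGD \eqref{aegd} applied to \eqref{model} satisfies $g_k\le\bar g$ and $R_k\ge sg_0$ for all $k$. Moreover:

(i) $\nabla f(\theta_k)\to0$, and
\[
\sum_{k=0}^\infty\|\nabla\phi(X\theta_k)\|^2\le\frac{2n\bar g^2}{\eta\alpha_s}.
\]
In particular, $\min_{j<k}\|\nabla f(\theta_j)\|^2=O(1/k)$, with a constant that does not involve the energies.

(ii) If $\frac12\|\nabla\phi\|^2\ge\mu(\phi-\inf\phi)$ for some $\mu>0$, then $\sum_k(f(\theta_k)-\inf f)\le n\bar g^2/(\mu\eta\alpha_s)$.

(iii) If $\phi$ is strongly convex, then $\theta_k$ converges to a minimizer of $f$.
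\end{theorem}
\begin{proof}
A vector in $[0,1]^n$ with sum $s$ is a convex combination of indicator vectors of $s$-element sets. By monotonicity, for $r\in[0,g_0]^n$,
\begin{equation}\label{sparse}
\sum_ir_i\le sg_0\ \Rightarrow\ X\diag(r)X^\top\preceq g_0\beta_sI,\qquad
\sum_ir_i\ge sg_0\ \Rightarrow\ X\diag(r)X^\top\succeq g_0\alpha_sI .
\end{equation}
Condition \eqref{smooth} holds with $H=LX^\top X$. Then $\lambda(r)=L\lambda_{\max}(X\diag(r)X^\top)$ and $\eta H_{\max}\le\eta L\beta_s\le\frac12$. Theorem \ref{thm:barrier} applies and gives $g_k\le\bar g$.

Suppose $R_k<sg_0$. By \eqref{step} and \eqref{sparse}, the first term in the maximum in \eqref{barrier} is at most $g_*/2$. The second is negative, because $s\le n-2$. This contradicts $g_k\ge g_*$. So $R_k\ge sg_0$ for all $k$, and \eqref{id} and \eqref{sparse} yield
\begin{equation}\label{spend}
\delta_k=\frac{\eta}{2g_k^2}\nabla\phi(X\theta_k)^\top XD_{k+1}X^\top\nabla\phi(X\theta_k)\ge\frac{\eta g_0\alpha_s}{2\bar g^2}\|\nabla\phi(X\theta_k)\|^2 .
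\end{equation}
Since $\sum_k\delta_k\le ng_0$, this proves (i). Part (ii) follows, since $X$ is onto and hence $\inf f=\inf\phi$.

For (iii), let $u^*$ minimize $\phi$. By (i), $z_k:=X\theta_k-u^*\to0$. Put $Q_k=D_kX^\top(XD_kX^\top)^{-1}$. The step $\Delta_k$ lies in the range of $D_{k+1}X^\top$, so $\Delta_k=Q_{k+1}(z_{k+1}-z_k)$. Therefore
\[
(\theta_{k+1}-Q_{k+1}z_{k+1})-(\theta_k-Q_kz_k)=(Q_k-Q_{k+1})z_k .
\]
By \eqref{sparse}, $Q_k$ is a bounded Lipschitz function of $r_k$ on the compact convex set $\{r\in[0,g_0]^n:\sum_ir_i\ge sg_0\}$. The right side is thus $O(\delta_k)$, which is summable. Hence $\theta_k$ converges, and its limit solves $X\theta=u^*$.
\end{proof}

\begin{remark}
If the columns are in general position and have norm at most $n^{-1/2}$, then $\beta_m\le m/n$. The theorem then applies to every
\begin{equation}\label{linear}
\eta\le\frac{\rho\,n}{2mL}.
\end{equation}
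For a nonnegative loss, any $c\ge f(\theta_0)$ with $c>0$ gives $\rho\ge1/\sqrt2$. We do not claim that large steps are always faster. By Remark \ref{rem:eos}, halving an energy here takes at least of order $n/(\eta L)$ iterations, so an unstable start can produce a long transient.
\end{remark}

For Gaussian data all constants are explicit. In the following normalization $XX^\top\approx I$ for $n\gg m$, so the usual limit for GD is about $2/L$.

\begin{corollary}[Gaussian data]\label{cor:gauss}
Let $X$ have independent $N(0,1/n)$ entries, with $m\ge2$ and $3m\le s\le n-2$. With probability at least $1-2e^{-s}$, we have $\alpha_s\ge(s/n)^5/(4e^{10})$, and Theorem \ref{thm:conv} applies simultaneously to all $\phi,\theta_0,c,\eta$ with
\[
\eta L\le\frac{\rho\,n}{32\,s\log(en/s)} .
\]
For $s=3m$ this includes all $\eta L\le\rho n/(96\,m\log(n/m))$.
\end{corollary}

The argument also applies to the two-layer network
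\begin{equation}\label{net}
\Phi(x;\theta)=\frac1{\sqrt p}\sum_{j=1}^pa_j\sigma(w_j\cdot x),\qquad \theta=(w_1,\dots,w_p)\in\R^{pd}.
\end{equation}
Here the signs $a_j=\pm1$ are fixed, and $\sigma\in C^2$ has bounded first and second derivatives.

\begin{corollary}[Networks of any width on high-dimensional data]\label{cor:net}
Let $\inf\sigma'>0$ and $f(\theta)=\frac1m\sum_l\ell_l(\Phi(x_l;\theta))$, where each $\ell_l\ge0$ is $1$-smooth with $|\ell_l'|\le1$. Let $X\in\R^{m\times d}$ have rows $x_l$, and put $L=(\|\sigma'\|_\infty^2+\|\sigma''\|_\infty)/m$. If $m\le s\le d-2$, $\alpha_s>0$ and \eqref{step} holds, then the iterates of \eqref{aegd} satisfy $\sum_k\ell_l'(\Phi(x_l;\theta_k))^2<\infty$ for every $l$. For the logistic and Huber losses, $f(\theta_k)\to0$.
\end{corollary}
Both corollaries are proved in Appendix \ref{app:cor}.

\subsection{The order of the threshold}
Fix $m$. Let $\xi_1,\xi_2,\dots$ be independent copies of a random vector $\xi\in\R^m$ such that
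\begin{equation}\label{rf}
\|\xi\|\le1,\qquad \Prob(\xi\cdot u=0)=0\quad\text{for every }u\ne0,
\end{equation}
and set $X=n^{-1/2}[\xi_1,\dots,\xi_n]$. An example is given by the random Fourier features $\xi=m^{-1/2}(\cos(\omega\cdot x_l+b))_{l\in[m]}$ of distinct points $x_l$, with $\omega$ Gaussian and $b$ uniform on $[0,2\pi]$ \cite{RR07}. Indeed, $\xi\cdot u$ is then a nonzero analytic function of $(\omega,b)$.

\begin{theorem}[The threshold has order $n$]\label{thm:sharp}
Assume \eqref{rf}. Let $\phi$ be $L$-smooth and strongly convex with $\nabla\phi(0)\ne0$ and $\inf\phi+c>0$. Take $f(\theta)=\phi(X\theta)$ and $\theta_0=0$. There is a constant $K$, independent of $n$, such that almost surely the following hold for all large $n$.

(i) For every $\eta\le\rho n/(2mL)$, element-wise AEGD converges to a minimizer.

(ii) For every $\eta\ge Kn$, element-wise AEGD has $f(\theta_k)+c\ge n^2/K$ for all $k\ge1$.

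(iii) If $\phi(u)=\|u-y\|^2$, then for every $\eta\ge K$, GD diverges and global AEGD has $\inf_kf(\theta_k)>0=\min f$.
\end{theorem}
The proof is in Appendix \ref{app:sharp}.

\begin{remark}
On these least squares problems, the element-wise version admits step sizes larger than those of the global version by a factor of order $n$. Part (ii) also shows that a restriction on $\eta$ remains in every fixed large dimension, although the method is energy stable.
\end{remark}

\section{Stochastic AEGD}\label{sec:stoch}
We now consider nonlinear least squares,
\[
f(\theta)=\frac1m\sum_{l=1}^mz_l(\theta)^2,
\]
where the residual map $z:\R^n\to\R^m$ has Jacobian $J(\theta)\in\R^{m\times n}$. Fix a batch size $b\in[m]$, and let $\mathcal B_0,\mathcal B_1,\dots$ be independent uniformly random $b$-element subsets of $[m]$. Write $f_{\mathcal B}=\frac1b\sum_{l\in\mathcal B}z_l^2$. Stochastic AEGD \cite[Section 4]{LT20} is the update \eqref{aegd} with
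\begin{equation}\label{saegd}
v_k=\frac{\nabla f_{\mathcal B_k}(\theta_k)}{2\hat g_k},\qquad \hat g_k=\sqrt{f_{\mathcal B_k}(\theta_k)+c},\qquad r_{0,i}=\hat g_0 .
\end{equation}
We assume the scaling of a wide two-layer network: for all $\theta,\theta',l,i$,
\begin{equation}\label{wide}
\|z(\theta_0)\|\le M,\qquad |J_{li}(\theta)|\le\frac M{\sqrt n},\qquad \|J(\theta)-J(\theta')\|\le\frac M{\sqrt n}\|\theta-\theta'\| .
\end{equation}

\begin{theorem}[Convergence with any prescribed step size]\label{thm:stoch}
Fix $m$, positive numbers $\eta,c,M,\mu$, and $\epsilon\in(0,1)$. There are $n_0,\Lambda,C$, depending only on these, with the following property. Suppose that $n\ge n_0$, that \eqref{wide} holds, and that
\begin{equation}\label{kernel}
J(\theta)J(\theta)^\top\succeq\mu I\qquad\text{whenever }\|\theta-\theta_0\|\le\Lambda\sqrt n .
\end{equation}
Then for any batch size, with probability at least $1-\epsilon$, the iterates of stochastic AEGD converge to a point where $f=0$, and
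\[
\inf_{k,i}r_{k,i}\ge\frac1C,\qquad\sum_{k=0}^\infty f(\theta_k)\le Cn .
\]
\end{theorem}
The proof is in Appendix \ref{app:stoch}.

\begin{remark}
The step size is constant, and no general position assumption is made. The proof allows the parameters to travel a distance of order $\sqrt n$, over which the Jacobian may change by order one. It does not replace the model by its linearization at $\theta_0$. The resulting $n_0$ and $\Lambda$ are exponential in $\eta$.
\end{remark}

We verify the hypotheses for the network \eqref{net}, with residuals $z_l=\Phi(x_l;\theta)-y_l$, unit inputs $x_l\in\R^d$ and arbitrary labels. We use the symmetric initialization of \cite{COB19}. The width $p$ is even, and the neurons form pairs with opposite signs $a_j$ and a common initial weight. These weights are drawn independently from $N(0,\kappa^2I_d)$.

\begin{corollary}[Wide two-layer networks]\label{cor:wide}
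Fix the data, the activation, $\eta>0$, $c>0$ and $\epsilon\in(0,1)$. Assume one of the following.

(a) $\inf\sigma'>0$, and the inputs are linearly independent.

(b) $\sigma'(t)$ tends to $1$ as $t\to\infty$ and to $0$ as $t\to-\infty$, as for softplus, GELU and SiLU; no two inputs are parallel; and $\kappa\ge\kappa_0$, where $\kappa_0$ depends on the fixed quantities but not on $p$.

Then for all sufficiently large even $p$ and any batch size, stochastic AEGD converges to a network with zero training loss, with probability at least $1-\epsilon$.
\end{corollary}
The proof is in Appendix \ref{app:wide}.

\section{The Performance Testing Problem}\label{sec:test}
Liu and Tian \cite[Section 5.1]{LT20} apply \eqref{aegd} with $c=1$ and $\theta_0=(1,\dots,1)$ to
\begin{equation}\label{quad}
f(\theta)=\sum_{i=1}^{50}\theta_{2i-1}^2+\frac1{100}\sum_{i=1}^{50}\theta_{2i}^2 .
\end{equation}
They observe a threshold near $26.51$, whereas GD needs $\eta<1$. This problem has full rank, but it has redundancy of another kind: each of its two modes is shared by $50$ coordinates.

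\begin{proposition}[Location of the transition]\label{prop:test}
(i) Partition the coordinates into groups $I_j$ of size $p$. Let $f=\sum_j\frac{L_j}2\sum_{i\in I_j}\theta_i^2$ with $0<L_j\le L$, let $c>0$, and let $\theta_0$ be constant on each group. Then \eqref{aegd} converges to $0$ for every $\eta\le p/L$.

(ii) For the test problem \eqref{quad}, the iterates converge to $0$ for every $\eta\le25$, and $\inf_kf(\theta_k)>0$ for every $\eta\ge27$.
\end{proposition}
\begin{proof}
(i) Iterates and energies stay constant on each group. For one group and $i\in I_j$, put $x=\sqrt{pL_j/2}\,\theta_i$, $E=pr_i$ and $\gamma=\eta L_j/p$. Then $|x|\le g$. With primes denoting the next iterate,
\begin{equation}\label{group}
E'=E-\gamma E'x^2/g^2,\qquad x'=(1-\gamma E'/g)\,x .
\end{equation}
We claim that $|x|\le E$ at all times when $\gamma\le1$. This holds initially. If $\gamma E'\ge g$, then $|x'|\le\gamma E'|x|/g\le E'$. Otherwise $|x'|=|x|-\gamma E'|x|/g\le E-\gamma E'x^2/g^2=E'$.

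The claim for all groups shows that $g$ is bounded. If $E\to0$, then $x\to0$. If $E$ has a positive limit, then \eqref{group} gives $\sum_kx_k^2/g_k^2<\infty$, and again $x\to0$.

(ii) Convergence follows from (i) with $p=50$ and $L=2$. Now let $\eta\ge27$. Let $(x,E)$ describe the group with $L_j=2$, and let $\tilde x$ describe the other group. Thus $g^2=1+x^2+\tilde x^2$ and $g_0^2=51.5$. By \eqref{group}, $|\tilde x'|\le\max\{|\tilde x|,0.02\eta g_0\}$, so $|\tilde x|\le0.02\eta g_0$ at all times.

Put $A=1+(0.02\eta g_0)^2$ and $\psi(x)=\sqrt{A+x^2}\ge g$. By convexity of $\psi$,
\[
\psi(x')\ge\psi(x)-\frac{\gamma E'x^2}{g\,\psi(x)}\ge\psi(x)-(E-E').
\]
Hence $\psi(x_k)\ge\psi(x_1)-E_1$ for $k\ge1$. It suffices to prove $\psi(x_1)-E_1>\sqrt A$, that is, $x_1^2>E_1^2+2E_1\sqrt A$.

Let $t=E_1/E_0=51.5/(51.5+2\eta)<0.4882$. Then $2\eta t=51.5(1-t)$, $E_1=50g_0t$ and $x_1=-\sqrt{50}\,(50.5-51.5t)$. After division by $50$, the required inequality follows from
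\[
(50.5-51.5t)^2>2575\,t^2+2g_0\sqrt{t^2+13.66(1-t)^2}.
\]
At $t=0.4882$, the left side exceeds $643$ and the right side is less than $613.8+28.1$. On $[0,0.4882]$, the left side has derivative below $-2600$ and the right side has derivative above $-56$. So the inequality holds on the whole interval.
\end{proof}

\section{Conclusions}\label{sec:concl}
The energy law of AEGD does not by itself make large steps converge. The additional ingredient is redundancy among the coordinates. For overparameterized linear models with normalized features in general position, it permits step sizes proportional to the number of parameters, and for random features with a strongly convex loss this order is sharp. For the wide models of Section \ref{sec:stoch}, it permits any prescribed step size in the stochastic algorithm.

Three questions remain. We have located the transition, but have not shown that it is a single point, as conjectured in \cite{LT20}. We do not know whether the factor $\rho/m$ in \eqref{linear} is necessary. Finally, we do not know whether the stochastic method also admits step sizes of order $n$.

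\appendix
\section{Technical Proofs}\label{app}
\subsection{Proofs of Corollaries \ref{cor:gauss} and \ref{cor:net}}\label{app:cor}
For Corollary \ref{cor:gauss}, we use two facts about an $m\times s$ standard Gaussian matrix $\Gamma$ with $m\ge2$ and $s\ge m+4$:
\begin{align*}
\Prob\big(\|\Gamma\|>\sqrt m+\sqrt s+t\big)&\le e^{-t^2/2}&&(t\ge0),\\
\Prob\Big(\|\Gamma^\dagger\|\ge\frac{e\sqrt s}{s-m+1}\,t\Big)&\le t^{-(s-m+1)}&&(t\ge1).
\end{align*}
See \cite[Theorem II.13]{DS01} and \cite[Proposition 10.4]{HMT11}. Let $\chi=\log(en/s)\ge1$. There are at most $e^{s\chi}$ sets $S$ of size $s$, and $s-m+1\ge s/2$. Apply the two bounds to $\Gamma=\sqrt nX_S$, with $t=2\sqrt{s\chi}$ and $t=e^{2\chi+2}$ respectively. Outside an event of probability at most $2e^{-s}$, we obtain
\[
\beta_s\le\frac{16s\chi}n,\qquad\alpha_s\ge\frac{s}{4e^2n}\,e^{-4\chi-4}=\frac{(s/n)^5}{4e^{10}} .
\]
The stated bound on $\eta$ then implies \eqref{step}.

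For Corollary \ref{cor:net}, write $f=\phi(U)$ with $U=X[w_1,\dots,w_p]\in\R^{m\times p}$. The function $\phi$ is a sum over the rows of $U$, and by the chain rule it is $L$-smooth. So \eqref{smooth} holds with $H$ block diagonal, with one block $LX^\top X$ per neuron. In particular $\eta H_{\max}\le\frac12$, and Theorem \ref{thm:barrier} shows that $g_k$ is bounded.

Suppose that at time $k$ the $d$ energies of every neuron sum to less than $sg_0$. Then $\eta\lambda(r_k)\le g_*/2$ by \eqref{sparse}, and $R_0-R_k>2g_0$. This contradicts \eqref{barrier}. Since energies are nonincreasing and there are finitely many neurons, one fixed neuron $j$ has total energy at least $sg_0$ at all times. The estimate \eqref{spend}, applied to that neuron, shows that the numbers
\[
\frac{\partial\phi}{\partial U_{lj}}=\frac{a_j\sigma'(U_{lj})}{m\sqrt p}\,\ell_l'(\Phi(x_l;\theta))
\]
are square summable along the iteration. As $\inf\sigma'>0$, so are the $\ell_l'$. For the logistic and Huber losses, $\ell_l'\to0$ implies $\ell_l\to0$. \qed

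\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
(i) By \eqref{rf}, almost surely any $m$ of the $\xi_i$ are linearly independent. Apply Theorem \ref{thm:conv}(iii) with $s=m$ and $\beta_m\le m/n$.

(ii) Convexity of $f$ and \eqref{id} give $g_{k+1}^2\ge g_k(g_k-2\delta_k)$, and hence $g_{k+1}\ge g_k-2\delta_k$. Summing, we get
\begin{equation}\label{stall}
g_k\ge g_1-2R_1\qquad(k\ge1).
\end{equation}
Let $\phi$ be $\mu$-strongly convex with minimizer $u^*$. Put $\nu=\nabla\phi(0)$ and $a=\sqrt{2\mu}\,g_0/\|\nu\|$. By \eqref{id}, $2g_0\delta_0=-\nu\cdot X\theta_1\le\|\nu\|\|X\theta_1\|$. Therefore
\[
g_1\ge\sqrt{\mu/2}\,\|X\theta_1-u^*\|\ge a\delta_0-\sqrt{\mu/2}\,\|u^*\| .
\]
For every $\eta\ge Kn$,
\[
\frac{R_1}{ng_0}\le\frac1n\sum_{i=1}^n\Big(1+\frac{K(\xi_i\cdot\nu)^2}{2g_0^2}\Big)^{-1}.
\]
By \eqref{rf}, the expectation of a summand tends to $0$ as $K\to\infty$. Choose $K$ so that it is less than $\min\{1/2,a/8\}$. The strong law of large numbers gives $\delta_0\ge ng_0/2$ and $2R_1\le ang_0/4$ for all large $n$. Then \eqref{stall} gives $g_k\ge ang_0/8$ for all large $n$. Enlarging $K$ proves (ii).

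(iii) Almost surely $XX^\top\to\E\xi\xi^\top\succ0$. GD multiplies the nonzero residual by $I-2\eta XX^\top$ at each step, so it diverges for all $\eta$ above a constant.

For global AEGD, \eqref{stall} holds with the scalar $r_1$ in place of $R_1$, by the same proof. Here $r_1=g_0/(1+2\eta\|X^\top y\|^2/g_0^2)$, which tends to $0$ as $\eta\to\infty$, uniformly for large $n$. From $g_0-r_1=-v_0\cdot\theta_1$ and $g_0^2=\|y\|^2+c$, we obtain $y\cdot(X\theta_1-y)=c-g_0r_1$. When $r_1\le c/(2g_0)$, it follows that
\[
g_k\ge\sqrt{c+\frac{c^2}{4\|y\|^2}}-2r_1\qquad(k\ge1).
\]
The right side exceeds $\sqrt c$ for all $\eta$ above a constant. \qed

\subsection{Proof of Theorem \ref{thm:stoch}}\label{app:stoch}
Dividing $\theta$, $z$ and $r$ by $\sqrt c$ leaves $\eta$ and $J$ unchanged, and changes $M$ and $\Lambda$ only by factors depending on $c$. So we take $c=1$. Then $1\le r_{0,i}\le G:=\sqrt{1+M^2}$.

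Below, $C$ and the implied constants depend only on $m,\eta,M,\mu,\epsilon$. They do not depend on $n$ or on $\Lambda\ge2$, which is chosen last. The phrase ``$n$ large'' has the same dependence. We write $z_k=z(\theta_k)$ and $J_k=J(\theta_k)$, and $\E_k$ denotes expectation given $\mathcal B_0,\dots,\mathcal B_{k-1}$. Since $r_0$ depends on $\mathcal B_0$, we take conditional expectations only for $k\ge1$.

\medskip\noindent\emph{Step 1: basic estimates and a stopping time.}
Let $\zeta_k\in\R^m$ have entries $z_{k,l}/(b\hat g_k)$ for $l\in\mathcal B_k$, and $0$ otherwise. Put
\[
q_k=f_{\mathcal B_k}(\theta_k)/\hat g_k^2,\qquad\bar q_k=\E_kq_k .
\]
Then $v_k=J_k^\top\zeta_k$, $\zeta_k\cdot z_k=q_k\hat g_k$ and $\|\zeta_k\|_1^2\le q_k\le\min\{1,\|z_k\|^2\}$. We also have $f_{\mathcal B_k}(\theta_k)\le\|z_k\|^2$ and $\E_kf_{\mathcal B_k}(\theta_k)=\|z_k\|^2/m$. Consequently,
\begin{equation}\label{basic}
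v_{k,i}^2\le\frac{M^2q_k}n,\quad\|\Delta_k\|\le2\eta GM\sqrt{q_k},\quad\delta_k\le2\eta GM^2q_k,\quad\bar q_k\ge\frac{\|z_k\|^2}{m(1+\|z_k\|^2)} .
\end{equation}
Since $\|J\|\le M\sqrt m$, it follows that $\|z_1\|\le C$.

Set $T=6G/\epsilon$. Let $\tau$ be the first $k\ge1$ at which one of the following holds:
\[
\text{(a) }\sum_{j=1}^{k-1}q_j>Tn,\qquad\text{(b) }\|z_k\|>n^{1/8},\qquad\text{(c) }\|\theta_k-\theta_0\|>(\Lambda-1)\sqrt n .
\]
For $n$ large and $k\le\tau$, the point $\theta_k$ lies in the ball of \eqref{kernel}, and \eqref{basic} gives
\begin{equation}\label{rlow}
e^{-2\eta M^2(T+2)}\le r_{k,i}\le G .
\end{equation}
Hence $P_k:=J_kD_kJ_k^\top$ satisfies $C^{-1}I\preceq P_k\preceq CI$. For $k\le\tau$, define
\[
u_k=P_k^{-1}z_k,\qquad h_k=D_kJ_k^\top u_k,\qquad V_k=h_k^\top D_k^{-1}h_k=z_k^\top P_k^{-1}z_k .
\]
Then $J_kh_k=z_k$, so $\theta_k-h_k$ is an approximate projection onto $\{z=0\}$. Also $C^{-1}\|z_k\|^2\le V_k\le C\|z_k\|^2$.

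\medskip\noindent\emph{Step 2: the projection moves slowly.}
We claim that for $1\le k<\tau$,
\begin{equation}\label{proj}
h_{k+1}=h_k+\Delta_k+e_k,\qquad\|e_k\|\le C\|z_k\|^2/\sqrt n .
\end{equation}
The vectors $u_k,h_k,\zeta_k,\Delta_k$ are all $O(\|z_k\|)$. Moreover,
\[
\|J_{k+1}-J_k\|\le C\|z_k\|/\sqrt n,\qquad\|D_{k+1}-D_k\|\le Cq_k/n\le C\|z_k\|/n .
\]
Let $\bar h=D_{k+1}J_{k+1}^\top(u_k-2\eta\zeta_k)$. Since $h_k+\Delta_k=D_kJ_k^\top u_k-2\eta D_{k+1}J_k^\top\zeta_k$, we have $\bar h=h_k+\Delta_k+O(\|z_k\|^2/\sqrt n)$. Taylor's formula and \eqref{wide} give
\[
z_{k+1}=J_k(h_k+\Delta_k)+O(\|z_k\|^2/\sqrt n)=J_{k+1}\bar h+O(\|z_k\|^2/\sqrt n).
\]
As $\bar h$ lies in the range of $D_{k+1}J_{k+1}^\top$,
\[
h_{k+1}-\bar h=D_{k+1}J_{k+1}^\top P_{k+1}^{-1}(z_{k+1}-J_{k+1}\bar h)=O(\|z_k\|^2/\sqrt n).
\]
This proves \eqref{proj}.

\medskip\noindent\emph{Step 3: a one-step inequality.}
Use $r_{k+1,i}^{-1}=(1+2\eta v_{k,i}^2)r_{k,i}^{-1}$, the identity $v_k\cdot h_k=\zeta_k\cdot z_k=q_k\hat g_k$, and \eqref{id}, which holds for any choice of $v_k$. They give
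\[
(h_k+\Delta_k)^\top D_{k+1}^{-1}(h_k+\Delta_k)\le\Big(1+\frac{2\eta M^2q_k}n\Big)V_k-4\eta q_k\hat g_k+2\eta\delta_k .
\]
For $1\le k<\tau$ we have $\|z_k\|\le n^{1/8}$, so $V_k\le Cn^{1/4}$. By \eqref{rlow} and \eqref{proj}, $V_{k+1}$ exceeds the left side by at most $C\|z_k\|^3/\sqrt n$. By \eqref{basic}, this error is at most $Cn^{-1/8}\bar q_k$. Thus, for $n$ large,
\begin{equation}\label{one}
V_{k+1}\le V_k+\eta(q_k+\bar q_k)-4\eta q_k\hat g_k+2\eta\delta_k\qquad(1\le k<\tau).
\end{equation}

\medskip\noindent\emph{Step 4: the energy does not run out.}
Since $\hat g_k\ge1$, inequality \eqref{one} gives
\[
\E_k[V_{k+1}+2\eta R_{k+1}]\le V_k+2\eta R_k-2\eta\bar q_k\qquad\text{on }\{k<\tau\}.
\]
Sum up to $\tau$, and use $V_1\le C$ and $R_1\le Gn$. For $n$ large, we find
\begin{equation}\label{clock}
\E\sum_{1\le k<\tau}q_k=\E\sum_{1\le k<\tau}\bar q_k\le2Gn .
\end{equation}
The constant $2G$ does not depend on $T$. By Markov's inequality, the probability that $\tau<\infty$ and (a) holds at $\tau$ is at most $2G/T=\epsilon/3$.

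\medskip\noindent\emph{Step 5: the residual stays moderate.}
Put $A=\eta+4\eta^2GM^2$. By \eqref{basic} and \eqref{one}, for $1\le k<\tau$,
\[
V_{k+1}-V_k\le A(q_k+\bar q_k)-4\eta q_k\hat g_k\le2A-4\eta q_k\hat g_k .
\]
Choose $a>0$ with $(1-\frac1m)e^{2aA}\le1-\frac1{2m}$. With conditional probability at least $1/m$, the batch contains a given index at which $|z_{k,l}|$ is largest. In that case $f_{\mathcal B_k}(\theta_k)\ge\|z_k\|^2/m^2$. Moreover, $q_k\hat g_k=f_{\mathcal B_k}/\sqrt{1+f_{\mathcal B_k}}$ increases to infinity with $f_{\mathcal B_k}$. Hence there is a constant $Z$ such that, for these batches, $\|z_k\|>Z$ implies $e^{a(V_{k+1}-V_k)}\le\frac1{4m}$. It follows that
\[
\E_ke^{aV_{k+1}}\le\Big(1-\frac1{4m}\Big)e^{aV_k}\le e^{aV_k}-C^{-1}\|z_k\|^2\qquad\text{if }\|z_k\|>Z .
\]
If $\|z_k\|\le Z$, then $V_k\le C$, and so $e^{aV_{k+1}}\le e^{aV_k}+C(q_k+\bar q_k)$. In this case \eqref{basic} also gives $\|z_k\|^2\le C\bar q_k$. In both cases,
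\[
\E_ke^{aV_{k+1}}\le e^{aV_k}-C^{-1}\|z_k\|^2+C\bar q_k\qquad\text{on }\{k<\tau\}.
\]
Sum up to $\min\{N,\tau\}$, use \eqref{clock}, and let $N\to\infty$. By Fatou's lemma,
\[
\E\big[e^{aV_\tau}\mathbf 1_{\tau<\infty}\big]+\E\sum_{1\le k<\tau}\|z_k\|^2\le C_1n
\]
for a constant $C_1$. The probability that $\tau<\infty$ and (b) holds at $\tau$ is therefore at most $C_1n\exp(-n^{1/4}/C)$, which is at most $\epsilon/3$ for $n$ large. Also, with probability at least $1-\epsilon/3$,
\begin{equation}\label{sum}
\sum_{1\le k<\tau}\|z_k\|^2\le3C_1n/\epsilon .
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
With probability at least $1-\epsilon$, inequality \eqref{sum} holds and neither (a) nor (b) holds at a finite $\tau$. We work on this event. If $\tau<\infty$, then \eqref{proj} and \eqref{sum} give
\[
\|\theta_\tau-\theta_0\|\le\|\Delta_0\|+\|h_1\|+\|h_\tau\|+\sum_{1\le k<\tau}\|e_k\|\le C_2\sqrt n,
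\]
with $C_2$ independent of $\Lambda$. Choose $\Lambda=C_2+2$. Then (c) fails at $\tau$ too, a contradiction. So $\tau=\infty$.

The two bounds in the theorem now follow from \eqref{rlow} and \eqref{sum}. Finally, $z_k\to0$, so $h_k\to0$. The sequence $\theta_k-h_k$ has the absolutely summable increments $-e_k$. Thus $\theta_k$ converges to a zero of $z$. \qed

\subsection{Proof of Corollary \ref{cor:wide}}\label{app:wide}
Here $n=pd$, and the symmetric initialization gives $z(\theta_0)=-y$. The entries of $J$ are bounded by $\|\sigma'\|_\infty/\sqrt p$, and each row of $J$ is Lipschitz with constant $\|\sigma''\|_\infty/\sqrt p$. So \eqref{wide} holds with $M$ independent of $p$ and $\kappa$. It remains to check \eqref{kernel}, where
\[
(JJ^\top)_{ll'}=(x_l\cdot x_{l'})\,\frac1p\sum_{j=1}^p\sigma'(w_j\cdot x_l)\,\sigma'(w_j\cdot x_{l'}).
\]
In case (a), $JJ^\top\succeq(\inf\sigma')^2\lambda_{\min}\big((x_l\cdot x_{l'})_{l,l'}\big)I$ at every $\theta$.

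In case (b), let $\mathcal K_{ll'}=(x_l\cdot x_{l'})\,\Prob(w\cdot x_l>0,\ w\cdot x_{l'}>0)$ with $w\sim N(0,I_d)$. This matrix is positive definite when no two inputs are parallel \cite[Theorem 3.1]{DZPS19}. Take $\mu=\lambda_{\min}(\mathcal K)/2$, and let $\Lambda$ be given by Theorem \ref{thm:stoch} with failure probability $\epsilon/2$. It does not depend on $\kappa$.

Let $w_j^0$ be the initial weights. At any $\theta$ in the ball of \eqref{kernel}, the fraction of neurons with $\|w_j-w_j^0\|>\sqrt\kappa$ is at most $\Lambda^2d/\kappa$. With probability tending to one as $p\to\infty$, the fraction with $\min_l|w_j^0\cdot x_l|<2\sqrt\kappa$ is at most $2m/\sqrt\kappa$. Every other neuron satisfies
\[
\big|\sigma'(w_j\cdot x_l)-\mathbf 1_{w_j^0\cdot x_l>0}\big|\le\sup_{|t|\ge\sqrt\kappa}\big|\sigma'(t)-\mathbf 1_{t>0}\big|\qquad\text{for all }l .
\]
All three bounds tend to zero as $\kappa\to\infty$. So for $\kappa\ge\kappa_0$, throughout the ball, $JJ^\top$ is within $\mu/2$ of the matrix obtained by replacing each $\sigma'(w_j\cdot x_l)$ by $\mathbf 1_{w_j^0\cdot x_l>0}$. That matrix tends to $\mathcal K$ in probability, by the law of large numbers. Thus \eqref{kernel} holds with probability at least $1-\epsilon/2$ for large $p$, and Theorem \ref{thm:stoch} applies. \qed

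\begin{thebibliography}{99}
\bibitem{ALP22} S. Arora, Z. Li, and A. Panigrahi, \emph{Understanding gradient descent on the edge of stability in deep learning}, ICML, 2022.
\bibitem{CWMLB24} Y. Cai, J. Wu, S. Mei, M. Lindsey, and P. L. Bartlett, \emph{Large stepsize gradient descent for non-homogeneous two-layer networks: Margin improvement and fast optimization}, arXiv:2406.08654, 2024.
\bibitem{COB19} L. Chizat, E. Oyallon, and F. Bach, \emph{On lazy training in differentiable programming}, NeurIPS, 2019.
\bibitem{CKLKT21} J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar, \emph{Gradient descent on neural networks typically occurs at the edge of stability}, ICLR, 2021.
\bibitem{DS01} K. R. Davidson and S. J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317--366.
\bibitem{DZPS19} S. S. Du, X. Zhai, B. P\'oczos, and A. Singh, \emph{Gradient descent provably optimizes over-parameterized neural networks}, ICLR, 2019.
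\bibitem{FL25} L. Feng and H. Liu, \emph{A generalized energy-based adaptive gradient method for optimization}, arXiv:2512.13537, 2025.
\bibitem{H82} B. Hajek, \emph{Hitting-time and occupation-time bounds implied by drift analysis with applications}, Adv. Appl. Probab., 14 (1982), pp. 502--525.
\bibitem{HMT11} N. Halko, P. G. Martinsson, and J. A. Tropp, \emph{Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Rev., 53 (2011), pp. 217--288.
\bibitem{LNTY23} H. Liu, L. Nurbekyan, X. Tian, and Y. Yang, \emph{Adaptive preconditioned gradient descent with energy}, arXiv:2310.06733, 2023.
\bibitem{LT20} H. Liu and X. Tian, \emph{AEGD: Adaptive gradient descent with energy}, arXiv:2010.05109, 2020.
\bibitem{LT22} H. Liu and X. Tian, \emph{An adaptive gradient method with energy and momentum}, arXiv:2203.12191, 2022.
\bibitem{LSZ23} X. Liu, J. Shen, and X. Zhang, \emph{An efficient and robust SAV based algorithm for discrete gradient systems arising from optimizations}, arXiv:2301.02942, 2023.
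\bibitem{OX24} A. Orvieto and L. Xiao, \emph{An adaptive stochastic gradient method with non-negative Gauss--Newton stepsizes}, arXiv:2407.04358, 2024.
\bibitem{RR07} A. Rahimi and B. Recht, \emph{Random features for large-scale kernel machines}, NeurIPS, 2007.
\bibitem{RT16} P. Richt\'arik and M. Tak\'a\v{c}, \emph{Parallel coordinate descent methods for big data optimization}, Math. Program., 156 (2016), pp. 433--484.
\bibitem{SXY18} J. Shen, J. Xu, and J. Yang, \emph{The scalar auxiliary variable (SAV) approach for gradient flows}, J. Comput. Phys., 353 (2018), pp. 407--416.
\bibitem{WWB20} R. Ward, X. Wu, and L. Bottou, \emph{AdaGrad stepsizes: Sharp convergence over nonconvex landscapes}, J. Mach. Learn. Res., 21 (2020).
\bibitem{WDW19} X. Wu, S. S. Du, and R. Ward, \emph{Global convergence of adaptive gradient methods for an over-parameterized neural network}, arXiv:1902.07111, 2019.
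\bibitem{Y16} X. Yang, \emph{Linear, first and second-order, unconditionally energy stable numerical schemes for the phase field model of homopolymer blends}, J. Comput. Phys., 327 (2016), pp. 294--316.
\end{thebibliography}
\end{document}
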